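# Kronecker sequences with asymptotically optimal mesh ratio on high-dimensional tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mesh ratio of an infinite sequence of sampling points has upper limit at least $2$, and greedy packing attains this value. We show that Kronecker sequences $(\{n\alpha\})_{n\ge1}$ come arbitrarily close to it in high dimension. For every sufficiently large $d$ and every norm on $\mathbb R^d$, there is a vector $\alpha$ whose first $N$ multiples have mesh ratio at most $2+O(\log d/d)$ on the torus, for all $N$ beyond an explicit threshold. For the maximum norm this holds for all $N\ge2$. In the same range, the covering radius is within a factor $1+O(\log d/d)$ of the smallest possible for $N$ points. On the unit cube we obtain, in each dimension, one Kronecker sequence whose mesh ratio is bounded by an absolute constant for all $N\ge2$ and all $\ell_p$ norms. No such bound holds for the standard explicit vectors formed from roots of a prime. The proof is probabilistic and does not give $\alpha$ explicitly. It combines a finite field Kakeya bound with a local lemma argument across scales.

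## 1. Introduction

A design for a computer experiment should leave no large holes and should contain no two nearly coincident points. These are the minimax and maximin principles of [8], and they are measured by the covering radius and the separation radius. The quotient of the two radii is the mesh ratio, which enters stability and error estimates for kernel interpolation and Gaussian process regression [15, 16]. When the budget is not known in advance, one needs an infinite sequence whose initial segments all have bounded mesh ratio. Such a sequence is called quasi-uniform.

Pronzato and Zhigljavsky [12] proved that the upper limit of the mesh ratio of any sequence is at least $2$, and that greedy packing attains $2$. The greedy rule solves a global optimization problem for each new point; see [17] for recent exact algorithms in fixed dimension. Quasi-Monte Carlo (QMC) sequences are given by a formula, but the two-dimensional Sobol' sequence and the Halton sequences in dimension at least two are not quasi-uniform [5, 7]. Kronecker sequences behave better. Extending [6], Dick, Goda, Larcher, Pillichshammer and Suzuki [4] showed that $(\{n\alpha\})$ is quasi-uniform exactly when $\alpha$ is badly approximable. Sakai and Goda [14] turned such sequences into rank-1 lattice designs, and found experimentally that the quality of these designs can be erratic for a fixed algebraic $\alpha$.

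These results concern a fixed dimension. The bound on the mesh ratio for the explicit construction in [14] grows at least exponentially with $d$, and the dependence on the dimension is left open in [4, Section 1.1]. For a single lattice at a single scale, dimension-free bounds are classical: Rogers [13] obtained $3$ and Butler [2] obtained $2+o(1)$. A Kronecker sequence, however, has only $d$ parameters, and they must serve infinitely many scales.

We show that, on the torus, this restriction costs asymptotically nothing. Our results are as follows.

1. *Optimal mesh ratio and covering radius on the torus.* For all large $d$ and every norm, some Kronecker sequence has mesh ratio at most $2+O(\log d/d)$ for all $N$ beyond an explicit threshold depending on the norm. Its covering density is at most $d^{O(1)}$ in the same range, so its covering radius is within a factor $1+O(\log d/d)$ of that of the best $N$-point design. For the maximum norm, both statements hold for all $N\ge2$ (Theorem 3.1).

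2. *A dimension-free bound on the cube.* In each dimension, one Kronecker sequence has mesh ratio on $[0,1]^d$ bounded by an absolute constant, for all $N\ge2$ and all $\ell_p$ norms. As $d\to\infty$, the bound tends to $4$ for $p=\infty$ and to $2\sqrt{2\pi e}<8.27$ for $p=2$ (Theorem 4.1). For the explicit vectors used in [4, 14], the upper limit of the Euclidean mesh ratio is at least $\sqrt{2d/(\pi e)}$ (Proposition 4.2).

3. *Rank-1 lattices and Diophantine constants.* For a suitable $\alpha$ and large $d$, the procedure of [14, Section 3.1] produces lattices with mesh ratio at most $6+o(1)$ in the maximum norm on the torus. Their sizes grow by at most a polynomial factor in $d$ at each step (Corollary 4.3). We also obtain, for every norm and large $d$, a bound of Minkowski–Hlawka strength, up to a polynomial factor, for the constant of simultaneous Diophantine approximation (Corollary 4.4).

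The proof builds on three earlier ideas. Ordentlich, Regev and Weiss [10] used Kakeya sets over finite fields to turn an almost complete lattice covering into a complete one. Passing to the quotient by a random subspace before applying a Kakeya bound follows Dhar and Dvir [3]. Removing bad parameters one scale at a time is the method of Peres and Schlag [11]. The covering in [10] is completed by a finite subgroup of the torus, which the orbit of an irrational rotation does not contain. Our main new ingredient, Lemma 3.3, shows that a single random arithmetic progression of polynomial length does the same job.

Section 2 collects definitions and the Kakeya bound. Section 3 proves the main theorem, Section 4 derives its consequences, and Section 5 discusses its limitations.

## 2. Preliminaries

We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $\log$ is the natural logarithm. Constants implied by $O(\cdot)$ are absolute. A *body* is a compact convex set with non-empty interior that is symmetric about the origin. A body $K\subset\mathbb R^d$ is the unit ball of a norm $\|\cdot\|_K$, and we put
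$$\langle x\rangle_K=\min_{z\in\mathbb Z^d}\|x-z\|_K .$$

### 2.1. Quasi-uniform designs

For a finite set $P\subset\mathbb T^d$, the covering radius, separation radius and mesh ratio are
$$h_K(P)=\max_{x\in\mathbb T^d}\min_{y\in P}\langle x-y\rangle_K,\qquad q_K(P)=\frac12\min_{\substack{x,y\in P\\x\ne y}}\langle x-y\rangle_K,\qquad \rho_K(P)=\frac{h_K(P)}{q_K(P)} .$$
Rescaling $K$ does not change the mesh ratio, so we normalize $\operatorname{vol}(K)=1$. A ball of radius $r$ in $\mathbb T^d$ then has measure at most $r^d$. Hence every set of $N$ points satisfies
$$h_K(P)\ge N^{-1/d}. \tag{2.1}$$
The quantity $Nh_K(P)^d$ is the *covering density*.

The following lower bound is due to Pronzato and Zhigljavsky [12]. We repeat the argument for the torus.

**Lemma 2.1.** *Let $P_N$ consist of the first $N$ terms of a sequence of distinct points in $\mathbb T^d$. Then $\limsup_N\rho_K(P_N)\ge2$.*

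*Proof.* The next point lies within $h_K(P_N)$ of $P_N$, so $2q_K(P_{N+1})\le h_K(P_N)$. Suppose that $\rho_K(P_N)\le2\gamma<2$ for all large $N$. Then $q_K(P_{N+1})\le\gamma q_K(P_N)$, so both radii decay exponentially in $N$. This contradicts (2.1). ∎

The threshold in our main theorem is expressed through
$$\nu(K)=(2/\lambda_K)^d,\qquad\text{where }\lambda_K=\min_{z\in\mathbb Z^d\setminus\{0\}}\|z\|_K .$$
The condition $N\ge\nu(K)$ says that an open ball of volume $1/N$ embeds in the torus. In particular $\nu(K)\ge1$, with equality for $K=[-\frac12,\frac12]^d$.

### 2.2. Kronecker sequences and tubes

For $\alpha\in\mathbb R^d$, let $P_N(\alpha)=\{\{n\alpha\}:1\le n\le N\}$, where fractional parts are taken componentwise. When these points are distinct,
$$2q_K(P_N(\alpha))=\min_{1\le n<N}\langle n\alpha\rangle_K. \tag{2.2}$$

We study covering one dimension higher. For $\theta\in\mathbb R^d$ and $r,T>0$, define the *tube*
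$$Z_K(\theta;r,T)=\{(x+t\theta,\,t):\|x\|_K\le r,\ |t|\le T\}\subset\mathbb R^{d+1}.$$
It is a body of volume $2Tr^d$. Directly from the definition,
$$Z_K(\theta;r,T)\subset Z_K\bigl(\theta';\,r+T\|\theta-\theta'\|_K,\,T\bigr). \tag{2.3}$$
Suppose that $\mathbb Z^{d+1}+Z_K(\alpha;r,T)=\mathbb R^{d+1}$. Applying this to the points $(x,0)$ shows that
$$\text{every }x\in\mathbb T^d\text{ satisfies }\langle x-n\alpha\rangle_K\le r\text{ for some integer }|n|\le T. \tag{2.4}$$
By translation, (2.4) implies $h_K(P_N(\alpha))\le r$ for all $N\ge2T+1$.

### 2.3. Kakeya sets over finite fields

In this subsection and in Section 3.1, $p$ is a prime and $m\ge2$. For $E\subset\mathbb F_p^m$, write $\mu(E)=|E|/p^m$. A *plane* is a two-dimensional linear subspace. We use the following result of Kopparty, Lev, Saraf and Sudan.

**Theorem 2.2** ([9, Theorem 1], rank two). *If $E\subset\mathbb F_p^m$ contains a translate of every plane, then*
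$$\mu(E)\ge\bigl(1+(p-1)p^{-2}\bigr)^{-m}.$$

For $p\ge m$ this bound is at least $1/e$. As in [10], random linear maps extend it to sets that contain only some of the planes.

**Lemma 2.3.** *Let $p\ge m$ and $E\subset\mathbb F_p^m$, and let $v_1,v_2$ be independent and uniform in $\mathbb F_p^m$. The probability that $E$ contains a translate of $\operatorname{span}(v_1,v_2)$ is at most $9m(\log p)\mu(E)+2/p$.*

*Proof.* The two vectors are linearly dependent with probability at most $p^{-m}+p^{1-m}\le2/p$. Otherwise they span a uniformly distributed plane. Let $\varepsilon$ be the proportion of planes that have a translate in $E$. We may assume $\varepsilon>0$.

Take $t=\lceil2m(\log p)/\varepsilon\rceil$ independent uniform elements $g_i$ of $GL_m(\mathbb F_p)$. A given plane has no translate in $\bigcup_ig_iE$ with probability at most $(1-\varepsilon)^t\le p^{-2m}$. There are fewer than $p^{2m}$ planes, so Theorem 2.2 applies to some such union. Thus $t\mu(E)\ge1/e$. Since $t\le3m(\log p)/\varepsilon$, we get $\varepsilon\le9m(\log p)\mu(E)$. ∎

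## 3. Construction of space-filling Kronecker sequences

Throughout the rest of the paper, $c=330$. We have not tried to optimize this exponent. The main theorem is stated for several norms at once, as needed in Section 4. For a single norm, take all the bodies equal.

**Theorem 3.1.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, and let $K_0,\dots,K_d\subset\mathbb R^d$ be bodies of volume one with $K_0\subset dK_i$ for all $i$. Then there is $\alpha\in\mathbb R^d$ such that, for every $K\in\{K_0,\dots,K_d\}$,*
$$\min_{1\le n\le N}\langle n\alpha\rangle_K\ge(d^cN)^{-1/d}\qquad\text{for all }N\ge\nu(K_0), \tag{3.1}$$
$$h_K(P_N(\alpha))\le(d^c/N)^{1/d}\qquad\text{for all }N\ge d^c\max\{\nu(K_0),\nu(K)\}. \tag{3.2}$$
*Consequently, in the range of (3.2),*
$$\rho_K(P_N(\alpha))\le2d^{2c/d}=2+O\Bigl(\frac{\log d}{d}\Bigr). \tag{3.3}$$
*If $K=K_0=[-\frac12,\frac12]^d$, then (3.1) and (3.2) hold for all $N\ge1$, and (3.3) holds for all $N\ge2$.*

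*Moreover, for any $N_{\max}\ge1$, a uniformly random $\alpha\in[0,1)^d$ satisfies these bounds for all $N\le N_{\max}$ in the stated ranges with probability at least $1-(2+\log N_{\max})/d^2$.*

By Lemma 2.1, the constant $2$ in (3.3) cannot be lowered for any sequence. By (2.1), no $N$-point design improves on (3.2) by more than the factor $d^{c/d}$.

The proof alternates between two properties. If the early multiples of $\alpha$ have small overlaps, then a tube around the direction $(\alpha,1)$ covers a polynomial fraction of $\mathbb T^{d+1}$. This forces later multiples to spread out when $\alpha$ is slightly perturbed. The spreading gives small overlaps at a later scale, and it also supplies a random progression that completes the covering.

### 3.1. Completing a covering by a random progression

We begin with a finite statement in which all coefficients are much smaller than $p$.

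**Lemma 3.2.** *Let $b\ge2$ be an integer, and let $p\ge m$ be a prime with $b^3/2<p\le b^3$. Let $A\subset\mathbb F_p^m$ satisfy $\mu(A)\ge\beta>0$, and let $v_1,\dots,v_5$ be independent and uniform in $\mathbb F_p^m$. Then*
$$A+\Bigl\{\sum_{l=1}^5i_lv_l:\ i_l\in\mathbb Z,\ |i_l|\le2b^2\Bigr\}=\mathbb F_p^m \tag{3.4}$$
*except with probability at most $10m(\log p)/(\beta b)$.*

*Proof.* Let $U$ be the complement of $A+\{i_4v_4+i_5v_5:0\le i_4,i_5<b^2\}$. Note that $b^2<p$. For an independent uniform $x$, the $b^4$ points $x-i_4v_4-i_5v_5$ are therefore uniform and pairwise independent. Chebyshev's inequality, applied to the number of these points in $A$, gives
$$\mathbb E\,\mu(U)\le\frac1{\beta b^4}.$$

Put $v=v_3-bv_1-b^2v_2$ and $E=U+\mathbb F_pv$. The vectors $v_1,v_2,v,v_4,v_5$ are independent and uniform, so $E$ is independent of $(v_1,v_2)$. Also
$$\mathbb E\,\mu(E)\le\frac{p}{\beta b^4}\le\frac1{\beta b}.$$

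We claim that $(i_1+bi_3,\ i_2+b^2i_3)$ takes every value in $\mathbb F_p^2$ when $|i_1|,|i_2|,|i_3|\le2b^2$. Given $0\le x_1,x_2<p$, let $a=\lfloor x_1/b\rfloor<b^2$. As $i_2$ runs over $[0,b^2)$ and $i_3$ over $[a,a+b)$, the number $i_2+b^2i_3$ runs over $b^3\ge p$ consecutive integers. One of them is congruent to $x_2$. For that choice, $i_1=x_1-bi_3$ satisfies $|i_1|\le b^2$. This proves the claim.

Suppose that the left side of (3.4) misses a point $x$. Then $U$ contains
$$x-i_1v_1-i_2v_2-i_3v_3=x-(i_1+bi_3)v_1-(i_2+b^2i_3)v_2-i_3v$$
whenever $|i_1|,|i_2|,|i_3|\le2b^2$. By the claim, $E\supset x+\operatorname{span}(v_1,v_2)$. Conditioning on $E$ and applying Lemma 2.3 bounds the probability of this event by
$$\frac{9m\log p}{\beta b}+\frac2p\le\frac{10m\log p}{\beta b}.\qquad∎$$

We now transfer this to the torus. The five random vectors will be the first five digits of one random point in base $p$.

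**Lemma 3.3.** *Let $C\subset\mathbb R^m$ be a body whose image in $\mathbb T^m$ has measure at least $\beta>0$.*

*(i) There is a Borel fundamental domain $F$ for $\mathbb Z^m$ with $F\subset(2/\beta)C$.*

*(ii) Let $b\ge50m/\beta$ be an integer. For all $w\in\mathbb T^m$ outside a set of measure at most $30m(\log b)/(\beta b)$,*
$$\mathbb Z^m+\Bigl(1+\frac1m\Bigr)C+\{jw:\ j\in\mathbb Z,\ |j|\le b^{15}\}=\mathbb R^m .$$

*Proof.* (i) Let $h=\max_x\langle x\rangle_C$, and choose $x$ with $\|x\|_C=\langle x\rangle_C=h$. For $0\le s\le t\le1$, the triangle inequality gives
$$h\le sh+\langle tx-sx\rangle_C+(1-t)h,$$
so $\langle tx-sx\rangle_C\ge(t-s)h$. Let $M=\lfloor1/\beta\rfloor$. If $h>2M$, then the $M+1$ sets $jx/M+C$, $0\le j\le M$, have disjoint images in $\mathbb T^m$. This is impossible because $(M+1)\beta>1$. Hence $h\le2/\beta$, which means that the integer translates of $(2/\beta)C$ cover $\mathbb R^m$. So this body contains a Borel fundamental domain.

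(ii) By Bertrand's postulate, there is a prime $p$ with $b^3/2<p\le b^3$, and clearly $p\ge m$. Let $w$ be uniform, and let $f_0\in F$ represent it. Define $v_l\in\mathbb Z^m$ and $f_l\in F$ recursively by
$$pf_{l-1}=v_l+f_l,\qquad l=1,\dots,5 .$$
If $f_{l-1}$ is uniform in $F$, then $pf_{l-1}$ is uniform modulo $p\mathbb Z^m$. Thus $(v_l\bmod p,\ f_l)$ is uniform in $\mathbb F_p^m\times F$. The later digits depend only on $f_l$, so $v_1,\dots,v_5$ are independent and uniform modulo $p$. Furthermore,
$$p^{l-1}w\equiv f_{l-1}=\frac{v_l+f_l}{p}\pmod{\mathbb Z^m}. \tag{3.5}$$

The $p^m$ cells $(a+F)/p$, $a\in\mathbb F_p^m$, partition $\mathbb T^m$ into sets of equal measure. Let $A$ consist of those $a$ whose cell meets the image of $C$. Then $\mu(A)\ge\beta$. Since $\log p\le3\log b$, Lemma 3.2 shows that (3.4) holds outside a set of $w$ of the stated measure.

Assume (3.4). Take $x\in\mathbb T^m$, lying in the cell of $y$, and write $y=a+\sum_li_lv_l$ with $a\in A$ and $|i_l|\le2b^2$. Put $j=\sum_li_lp^{l-1}$, so that $|j|\le4b^2p^4\le b^{15}$. Every element of $F$ has norm at most $2/\beta$. Together with (3.5), this gives
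$$\Bigl\langle x-\frac yp\Bigr\rangle_C\le\frac2{\beta p},\qquad\Bigl\langle\frac ap\Bigr\rangle_C\le1+\frac2{\beta p},\qquad\Bigl\langle jw-\frac1p\sum_li_lv_l\Bigr\rangle_C\le\frac{20b^2}{\beta p}.$$
Adding the three bounds and using $p>b^3/2$, we obtain
$$\langle x-jw\rangle_C\le1+\frac{50}{\beta b}\le1+\frac1m.\qquad∎$$

### 3.2. Random refinement of the vector

Fix $\mathcal K=\{K_0,\dots,K_d\}$ as in Theorem 3.1, and assume that $d$ exceeds a sufficiently large absolute constant. For $k\ge0$, set
$$R=d^{161},\qquad M_k=\nu(K_0)R^k,\qquad\delta_k=(d^4M_k)^{-1/d},\qquad r_k=\frac{\delta_k}{d^3M_k}.$$
Split the positive integers into the blocks $I_0=\mathbb Z\cap[1,M_0]$ and $I_k=\mathbb Z\cap(M_{k-1},M_k]$ for $k\ge1$. Call $K\in\mathcal K$ *active at level $k$* if $M_k\ge\nu(K)$. In that case $2\delta_k\le\lambda_K$. The body $K_0$ is active at every level.

Let $\alpha_0$ be uniform in $[0,1)^d$ and let $u_0,u_1,\dots$ be uniform in $K_0$, all independent. Define
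$$\alpha_{k+1}=\alpha_k+r_ku_k,\qquad\alpha=\lim_{k\to\infty}\alpha_k .$$
Each $\alpha_k$, and also $\alpha$, is uniform modulo $\mathbb Z^d$.

Say that $\theta$ is *close to $\alpha_k$* if $\|\theta-\alpha_k\|_{K_0}\le2r_k$. Since $r_{k+1}\le r_k/2$, such a vector is also close to $\alpha_j$ for all $j\le k$. For the same reason, $\alpha$ is close to every $\alpha_k$. The inclusion $K_0\subset dK$ gives
$$M_k\|\theta-\alpha_k\|_K\le\delta_k/d\qquad\text{for }K\in\mathcal K\text{ and }\theta\text{ close to }\alpha_k. \tag{3.6}$$

For $K\in\mathcal K$, put $K^+=(1+1/d)K$ and
$$\psi_K(x)=\operatorname{vol}\bigl(K\cap(K+x)\bigr),\qquad f_K(x)=\operatorname{vol}\bigl(K\cap(K^++x)\bigr)+\mathbf 1_{K^+}(x).$$
The function $\psi_K$ is even and vanishes for $\|x\|_K\ge2$. By convexity of $K$, it is non-increasing along rays from the origin. We also have
$$\int_{\mathbb R^d}f_K=2(1+1/d)^d\le6,\qquad\psi_K(x')+\mathbf 1_K(x')\le f_K(x)\ \text{ if }\|x-x'\|_K\le1/d. \tag{3.7}$$

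At level $k$ we impose two conditions. Both depend only on $\alpha_k$.

- The event $\mathcal S_k$: for every $K\in\mathcal K$,
$$\sum_{n\in I_k}\sum_{z\in\mathbb Z^d}f_K\Bigl(\frac{n\alpha_k-z}{\delta_k}\Bigr)<1 .$$
- The event $\mathcal C_k$, for $k\ge1$: for every $K$ active at level $k-1$,
$$\mathbb Z^{d+1}+Z_K\bigl(\alpha_k;(1+2/d)\delta_{k-1},M_k\bigr)=\mathbb R^{d+1}.$$

Let $\mathcal C_0$ be the sure event. Put $\mathcal G_k=\bigcap_{j\le k}(\mathcal S_j\cap\mathcal C_j)$, and let $\mathcal G_{-1}$ and $\mathcal G_{-2}$ be sure events.

If $\mathcal S_k$ holds and $\theta$ is close to $\alpha_k$, then (3.6) and (3.7) show that, for every $K\in\mathcal K$,
$$\langle n\theta\rangle_K>\delta_k\quad(n\in I_k),\qquad\sum_{n\in I_k}\sum_{z\in\mathbb Z^d}\psi_K\Bigl(\frac{n\theta-z}{\delta_k}\Bigr)\le1. \tag{3.8}$$

The first consequence is that a tube covers a polynomial fraction of the torus. This fraction does not deteriorate with $k$.

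**Lemma 3.4.** *Suppose that $\mathcal G_k$ holds, that $\theta$ is close to $\alpha_k$, and that $K$ is active at level $k$. Then the image of $C=Z_K(\theta;\delta_k,M_k/2)$ in $\mathbb T^{d+1}$ has measure at least $1/(3d^5)$.*

*Proof.* We have $\operatorname{vol}(C)=M_k\delta_k^d=d^{-4}$. By the Cauchy–Schwarz inequality for the periodization of $\mathbf 1_C$, the image of $C$ has measure at least
$$\frac{\operatorname{vol}(C)^2}{\sum_{y\in\mathbb Z^{d+1}}\operatorname{vol}(C\cap(C+y))}.$$
For $y=(z,n)$,
$$\operatorname{vol}(C\cap(C+y))=\max\{M_k-|n|,0\}\,\delta_k^d\,\psi_K\Bigl(\frac{n\theta-z}{\delta_k}\Bigr).$$
It therefore suffices to prove
$$\sum_{|n|\le M_k}\sum_{z\in\mathbb Z^d}\psi_K\Bigl(\frac{n\theta-z}{\delta_k}\Bigr)\le3d .$$

The terms with $n=0$ contribute $1$, because $\lambda_K\ge2\delta_k$. For each $j\le k$, the terms with $|n|\in I_j$ contribute at most $2$. This follows from (3.8) at level $j$, the inequality $\delta_k\le\delta_j$, and the monotonicity of $\psi_K$ along rays. If $j\le k-d$, then $\delta_j\ge R\delta_k\ge2\delta_k$, and these terms vanish by the first part of (3.8). The total is at most $1+2d\le3d$. ∎

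Next we show that the perturbation at level $k$ spreads out all sufficiently late multiples, with only a constant loss.

**Lemma 3.5.** *Fix $\alpha_0,\dots,\alpha_k$ such that $\mathcal G_k$ holds, and let $\theta$ be close to $\alpha_k$. Let $u$ be uniform in $K_0$, and let $g_t$ be the density of $t(\theta+r_ku)$ on $\mathbb T^d$. Put $H_k=\lceil3d^5M_k\rceil$. Then, for every real $Q\ge d^{10}M_k$,*
$$\frac1{H_k}\sum_{i=0}^{H_k-1}g_{Q+i}(x)\le23\qquad(x\in\mathbb T^d).$$

*Proof.* Write $H=H_k$ and $r=r_k$. The density is
$$g_t(x)=(tr)^{-d}\,\#\{z\in\mathbb Z^d:\|x+z-t\theta\|_{K_0}\le tr\}.$$
Hence $\sum_ig_{Q+i}(x)$ is at most $(Qr)^{-d}$ times the number of points of $(x,Q)+\mathbb Z^{d+1}$ in
$$X=\{(y+t\theta,t):\|y\|_{K_0}\le(Q+H)r,\ Q\le t\le Q+H\}.$$

By Lemmas 3.4 and 3.3(i), $\mathbb Z^{d+1}$ has a fundamental domain $F\subset Z_{K_0}(\theta;6d^5\delta_k,H)$. The translates of $F$ by the points being counted are disjoint and have volume one. They lie in $X+Z_{K_0}(\theta;6d^5\delta_k,H)$, so their number is at most
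$$3H\bigl((Q+H)r+6d^5\delta_k\bigr)^d.$$
We have $H\le Q/d$. Also $Qr\ge d^7\delta_k$, so $6d^5\delta_k\le Qr/d$. The average in the statement is thus at most $3(1+2/d)^d\le3e^2<23$. ∎

We can now bound the probability that the first failure occurs at level $k$.

**Lemma 3.6.** *For every $k\ge0$,*
$$\mathbb P(\mathcal G_{k-1}\setminus\mathcal G_k)\le d^{-2}\,\mathbb P(\mathcal G_{k-2}).$$

*Proof.* We treat the two conditions separately.

*The event $\mathcal S_k$.* Let $W$ be the sum over $K\in\mathcal K$ of the double sums defining $\mathcal S_k$. If $\mathcal S_k$ fails, then $W\ge1$. Note that $|\mathcal K|\le2d$.

For $k\in\{0,1\}$, we use that each $n\alpha_k$ with $n\ge1$ is uniform on $\mathbb T^d$. By (3.7),
$$\mathbb E\,W\le2d\cdot M_k\cdot6\delta_k^d=12d^{-3}.$$

For $k\ge2$, condition on values of $\alpha_0,\dots,\alpha_{k-2}$ for which $\mathcal G_{k-2}$ holds, and also on $u_{k-1}$. Then
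$$\alpha_k=\theta+r_{k-2}u_{k-2},\qquad\text{where }\theta=\alpha_{k-2}+r_{k-1}u_{k-1}.$$
The vector $\theta$ is close to $\alpha_{k-2}$, and $u_{k-2}$ is still uniform in $K_0$. We can cover $I_k$ by at most $2M_k/H_{k-2}$ runs of $H_{k-2}$ consecutive integers, all starting above $M_{k-1}\ge d^{10}M_{k-2}$. By Lemma 3.5 at level $k-2$, the conditional densities of $n\alpha_k$, $n\in I_k$, sum to at most $46M_k$. The conditional expectation of $W$ is therefore at most
$$2d\cdot46M_k\cdot6\delta_k^d=552d^{-3}.$$
In all cases, Markov's inequality yields
$$\mathbb P(\mathcal G_{k-2}\setminus\mathcal S_k)\le552d^{-3}\,\mathbb P(\mathcal G_{k-2}). \tag{3.9}$$

*The event $\mathcal C_k$.* Let $k\ge1$, and condition on values of $\alpha_0,\dots,\alpha_{k-1}$ for which $\mathcal G_{k-1}$ holds. Put $Q=d^{10}M_{k-1}$. Let $t$ be an auxiliary independent random variable, uniform in $[Q,Q+H_{k-1})$, and set
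$$w=t(\alpha_k,1)\bmod\mathbb Z^{d+1}.$$
Write $t=Q+\tau+i$, where $\tau\in[0,1)$ and $i\in\{0,\dots,H_{k-1}-1\}$ are independent and uniform. The last coordinate of $w$ is uniform and determines $\tau$. Given $\tau$, the first $d$ coordinates have density at most $23$, by Lemma 3.5 with $\theta=\alpha_{k-1}$ and $Q+\tau$ in place of $Q$. Hence $w$ has density at most $23$ on $\mathbb T^{d+1}$.

Let $K$ be active at level $k-1$. The tube $C=Z_K(\alpha_{k-1};\delta_{k-1},M_{k-1}/2)$ is fixed by the conditioning. By Lemma 3.4, we may apply Lemma 3.3(ii) to it with
$$m=d+1,\qquad\beta=\frac1{3d^5},\qquad b=d^{10}.$$
Except with probability at most $23\cdot30m(\log b)/(\beta b)=O(d^{-4}\log d)$, the integer translates of
$$\Bigl(1+\frac1m\Bigr)C+\{jt(\alpha_k,1):|j|\le d^{150}\} \tag{3.10}$$
cover $\mathbb R^{d+1}$.

By (2.3) and (3.6), the first summand lies in $Z_K(\alpha_k;(1+2/d)\delta_{k-1},M_{k-1})$. The second summand lies on the line spanned by $(\alpha_k,1)$, and $|jt|\le2d^{160}M_{k-1}$. Since $1+2d^{160}\le R$, the set (3.10) is contained in the tube appearing in $\mathcal C_k$. Summing over $K$ gives
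$$\mathbb P(\mathcal G_{k-1}\setminus\mathcal C_k)\le O(d^{-3}\log d)\,\mathbb P(\mathcal G_{k-1}). \tag{3.11}$$

Finally, $\mathcal G_{k-1}\subset\mathcal G_{k-2}$. Adding (3.9) and (3.11) proves the lemma for large $d$. ∎

### 3.3. Proof of Theorem 3.1

We first show by induction that $\mathbb P(\mathcal G_k)\ge\frac12\mathbb P(\mathcal G_{k-1})$ for all $k\ge-1$. The case $k=-1$ is trivial. For $k\ge0$, Lemma 3.6 and the induction hypothesis give
$$\mathbb P(\mathcal G_k)\ge\mathbb P(\mathcal G_{k-1})-d^{-2}\,\mathbb P(\mathcal G_{k-2})\ge(1-2d^{-2})\,\mathbb P(\mathcal G_{k-1}).$$
Thus every $\mathcal G_k$ has positive probability. Lemma 3.6 also gives
$$\mathbb P(\mathcal G_k)\ge1-(k+1)d^{-2}. \tag{3.12}$$

Let $\Omega_k\subset\mathbb T^d$ be the set of all $\theta$ with the following two properties.

- (a) For all $j\le k$, $n\in I_j$ and $K\in\mathcal K$, we have $\langle n\theta\rangle_K\ge\delta_j$.
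- (b) For all $1\le j\le k$, all $K$ active at level $j-1$ and all $x\in\mathbb T^d$, there is an integer $|n|\le M_j$ with $\langle x-n\theta\rangle_K\le(1+3/d)\delta_{j-1}$.

On the event $\mathcal G_k$, the random limit $\alpha$ belongs to $\Omega_k$. Indeed, (a) follows from (3.8), and (b) follows from $\mathcal C_j$, (2.3), (3.6) and (2.4). The sets $\Omega_k$ are therefore non-empty. They are also closed and nested, so they have a common point. From now on, let $\alpha$ denote such a point.

To prove (3.1), let $N\ge\nu(K_0)=M_0$ and take the least $k$ with $M_k\ge N$. Then $M_k\le RN$, and (a) gives
$$\min_{1\le n\le N}\langle n\alpha\rangle_K\ge\delta_k\ge(d^4RN)^{-1/d}\ge(d^cN)^{-1/d}.$$

To prove (3.2), let $N\ge d^c\max\{\nu(K_0),\nu(K)\}$ and take the largest $k$ with $3M_k\le N$. Since $d^c\ge3R^2$, we have $k\ge2$ and $M_{k-1}>N/(3R^2)\ge\nu(K)$. So $K$ is active at level $k-1$. As $N\ge2M_k+1$, property (b) gives
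$$h_K(P_N(\alpha))^d\le(1+3/d)^d\,\delta_{k-1}^d\le\frac{3e^3R^2}{d^4N}\le\frac{d^c}N .$$

The bound (3.3) now follows from (2.2). If $K=K_0=[-\frac12,\frac12]^d$, then $\nu(K)=1$ and every non-empty set has covering radius at most $1$. Hence (3.2) also holds for $N<d^c$.

Finally, for $N\le N_{\max}$ these deductions use only that $\alpha\in\Omega_k$, where $k$ is least with $M_k\ge N_{\max}$. This $k$ is at most $1+\log N_{\max}$. The random limit $\alpha$ is uniform on $\mathbb T^d$, so (3.12) proves the last assertion. ∎

**Remark 3.7.** A vector satisfying (3.1) is badly approximable, so $\bigcap_k\Omega_k$ has measure zero. The restriction $N\le N_{\max}$ in the statement about random vectors therefore cannot be removed. It is the factor $\mathbb P(\mathcal G_{k-2})$ in Lemma 3.6 that allows the passage to all scales.

## 4. Consequences for space-filling designs

### 4.1. Designs on the unit cube

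For $1\le p\le\infty$, let $B_p$ be the unit ball of $\ell_p^d$, and let $\rho_p$ be the corresponding mesh ratio on the torus. We write $h_p^\square$, $q_p^\square$ and $\rho_p^\square$ for the covering radius, separation radius and mesh ratio on $[0,1]^d$, with the ordinary non-periodic $\ell_p$ distance. The criterion used in [14] is $\rho_2^\square$. Put
$$\kappa_p=4\,\Gamma(1+1/p)\,(pe)^{1/p}\quad(p<\infty),\qquad\kappa_\infty=4 .$$
Then $\kappa_2=2\sqrt{2\pi e}$, and $\kappa_p\le4e$ for all $p$.

**Theorem 4.1.** *For every sufficiently large $d$, there is one vector $\alpha\in\mathbb R^d$ such that, for all $1\le p\le\infty$,*
$$\rho_p^\square(P_N(\alpha))\le\kappa_p\,d^{(2c+1)/d}\quad(N\ge2),\qquad\rho_p(P_N(\alpha))\le2\,d^{(2c+1)/d}\quad(N\ge d^d).$$
*In particular, there is an absolute constant $C$ such that every dimension $d\ge1$ admits a Kronecker sequence with $\rho_p^\square(P_N(\alpha))\le C$ for all $N\ge2$ and all $p$.*

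*Proof.* Apply Theorem 3.1 to the bodies $\operatorname{vol}(B_s)^{-1/d}B_s$ with $1/s\in\{0,1/d,\dots,1\}$. We take $K_0=[-\frac12,\frac12]^d$, which corresponds to $s=\infty$. Each of these bodies contains $\frac12B_1\supset K_0/d$, so the hypothesis holds.

Given $p$, choose $s\ge p$ from this list with $1/p-1/s\le1/d$. Then
$$\|x\|_s\le\|x\|_p\le d^{1/d}\|x\|_s. \tag{4.1}$$
The body associated with $s$ has $\nu=2^d/\operatorname{vol}(B_s)\le d!$, and $d^c\,d!\le d^d$ for large $d$. Hence (3.3) and (4.1) give the bound on the torus.

Distances on the cube are at least as large as distances on the torus. By (3.1) and (4.1), for all $N\ge2$,
$$2q_p^\square(P_N(\alpha))\ge\bigl(d^cN\operatorname{vol}(B_s)\bigr)^{-1/d}\ge\bigl(d^{c+1}N\operatorname{vol}(B_p)\bigr)^{-1/d}.$$

Let $L=(d^c/N)^{1/d}$. By Theorem 3.1, every closed axis-parallel cube of side $L$ in the torus contains a design point. Suppose that $L<L'<1$. Every $x\in[0,1]^d$ lies in a cube of side $L'$ contained in $[0,1]^d$. The concentric cube of side $L$ lies in $(0,1)^d$ and contains a design point. Letting $L'$ decrease to $L$ gives $h_\infty^\square(P_N(\alpha))\le L$. This inequality is trivial when $L\ge1$.

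It follows that $h_p^\square(P_N(\alpha))\le d^{1/p}L$, and so
$$\rho_p^\square(P_N(\alpha))\le2d^{1/p}\operatorname{vol}(B_p)^{1/d}\,d^{(2c+1)/d}.$$
Now $\operatorname{vol}(B_p)=(2\Gamma(1+1/p))^d/\Gamma(1+d/p)$ and $\Gamma(1+x)\ge(x/e)^x$. These give $2d^{1/p}\operatorname{vol}(B_p)^{1/d}\le\kappa_p$.

In each of the finitely many remaining dimensions, a badly approximable vector gives a quasi-uniform sequence by [4, Theorem 3.9]. The bound is uniform in $p$, because any two $\ell_p$ norms differ by a factor of at most $d$. This proves the last assertion. ∎

### 4.2. Comparison with the explicit algebraic vectors

The vectors used in [4, 14] do not admit a dimension-free bound.

**Proposition 4.2.** *Let $a$ be a prime, let $\vartheta=a^{1/(d+1)}$, and let $\alpha=(\vartheta,\vartheta^2,\dots,\vartheta^d)$. Then*
$$\limsup_{N\to\infty}\rho_2^\square(P_N(\alpha))\ge\sqrt{\frac{2d}{\pi e}},$$
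*and the same holds for $\rho_2$.*

*Proof.* Let $\sigma_0,\dots,\sigma_d$ be the embeddings of $\mathbb Q(\vartheta)$ into $\mathbb C$, with $\sigma_0$ the identity. By Dirichlet's unit theorem, the units of $\mathbb Z[\vartheta]$ form a cocompact subgroup of the group of elements of norm $\pm1$ in $\mathbb Q(\vartheta)\otimes\mathbb R$. Consider the element of this group with coordinates $(2^d,\frac12,\dots,\frac12)$. In the compact quotient, a subsequence of its positive powers tends to the identity. Hence there is a sequence of units $\varepsilon$ with
$$\varepsilon\to\infty,\qquad\varepsilon^{1/d}\sigma_l(\varepsilon)\to1\quad(1\le l\le d).$$

Let $\xi=1/((d+1)\vartheta)$. For $0\le j\le d$, the trace $\operatorname{Tr}(\xi\vartheta^j)$ equals $1$ if $j=1$ and $0$ otherwise. Therefore $n=\operatorname{Tr}(\xi\varepsilon)$ and $z_j=\operatorname{Tr}(\xi\varepsilon\vartheta^j)$ are integers. Along the sequence, $n=\xi\varepsilon+o(1)$ and
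$$\varepsilon^{1/d}(n\vartheta^j-z_j)=\sum_{l=1}^d\varepsilon^{1/d}\sigma_l(\varepsilon)\,\sigma_l(\xi)\bigl(\vartheta^j-\sigma_l(\vartheta^j)\bigr)\longrightarrow\vartheta^j\operatorname{Tr}(\xi)-\operatorname{Tr}(\xi\vartheta^j).$$
The limit is $-1$ for $j=1$ and $0$ for $2\le j\le d$. Thus $n^{1/d}\|n\alpha-z\|_2\to\xi^{1/d}<1$.

The point $\{\alpha\}$ lies in the interior of the cube. So for large $n$ in this sequence, $\{\alpha\}$ and $\{(n+1)\alpha\}$ are at distance $\|n\alpha-z\|_2$. Both on the cube and on the torus, the separation radius of $P_{n+1}(\alpha)$ is then at most $\frac12(n+1)^{-1/d}$. By comparing volumes, its covering radius is at least $((n+1)\operatorname{vol}(B_2))^{-1/d}$. The claim follows from $\operatorname{vol}(B_2)\le(2\pi e/d)^{d/2}$. ∎

### 4.3. Rank-1 lattice designs and Diophantine constants

The procedure of [14, Section 3.1] is stated there for algebraic vectors, but it can be run on any $\alpha\notin\mathbb Q^d$. Let $K=[-\frac12,\frac12]^d$, and let $1=N_1<N_2<\cdots$ be the indices at which $\langle n\alpha\rangle_K$ attains a new minimum. The $i$-th output is the rank-1 lattice point set
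$$L_i=\{\{nz_i/N_i\}:0\le n<N_i\},$$
where $z_i$ is obtained by rounding $N_i\alpha$ componentwise. The growth bound quoted in [14] allows a factor of at least $2^{d+1}$ between consecutive sizes.

**Corollary 4.3.** *Let $d\ge d_0$, and let $\alpha$ be given by Theorem 3.1 with $K=K_0=[-\frac12,\frac12]^d$. Then, for all $i\ge2$,*
$$N_i\le1+d^{2c}N_{i-1},\qquad\rho_K(L_i)\le2+4d^{2c/d}.$$

*Proof.* Put $e_i=\langle N_i\alpha\rangle_K$. By (3.1), $e_i^d\ge1/(d^cN_i)$. The distance from the origin to $P_{N_i-1}(\alpha)$ is $e_{i-1}$, so (3.2) gives $e_{i-1}^d\le d^c/(N_i-1)$. Together these prove the first bound.

For $|n|\le N_i/2$, the point $nz_i/N_i$ is within $e_i/2$ of $n\alpha$. If also $n\ne0$, then $\langle n\alpha\rangle_K\ge e_i$. Since $L_i$ is a subgroup of the torus, this gives $q_K(L_i)\ge e_i/4$. The same approximation, applied to the $N_i$ consecutive integers in $(-N_i/2,N_i/2]$, gives
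$$h_K(L_i)\le h_K(P_{N_i}(\alpha))+\frac{e_i}2\le\Bigl(d^{2c/d}+\frac12\Bigr)e_i.\qquad∎$$

Rescaling (3.1) immediately gives the following.

**Corollary 4.4.** *For every $d\ge d_0$ and every body $B\subset\mathbb R^d$,*
$$\sup_{\alpha\in\mathbb R^d}\ \liminf_{n\to\infty}\ n\,\langle n\alpha\rangle_B^d\ \ge\ \frac{d^{-c}}{\operatorname{vol}(B)}.$$

The classical lower bounds for this constant come from number fields; see [1] for the work of Furtwängler, Cassels and Krass. For the maximum norm, Krass's bound is $(16/9)^{\lfloor d/4\rfloor}\Delta^{-1/2}$, where $\Delta$ is the least absolute discriminant of a real field of degree $d+1$. By Minkowski's discriminant bound this is $O(0.48^d)$, whereas Corollary 4.4 gives $2^{-d}d^{-c}$.

A vector with lower limit $\gamma/\operatorname{vol}(B)$ yields packings by translates of $B$ with density approaching at least $2^{-d}\gamma$. For the Euclidean norm, an exponential improvement of Corollary 4.4 would therefore improve the Minkowski–Hlawka bound for sphere packings by an exponential factor.

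## 5. Concluding remarks

On a high-dimensional torus, the multiples of one well-chosen vector asymptotically match both the mesh ratio of greedy packing and the covering radius of a design optimized separately for each sample size. This holds for every norm once $N$ passes the threshold in Theorem 3.1, and for all $N\ge2$ in the maximum norm. On the unit cube, Kronecker sequences can be quasi-uniform with a constant independent of the dimension.

The results are asymptotic in $d$. The constants $c$ and $d_0$ are too large to give useful estimates in the dimensions of typical experiments, and we make no claim about numerical performance there. A random vector works with high probability up to any sample size $\exp(o(d^2))$, but the vector that works at all scales is obtained by compactness. We also do not claim that the constants $\kappa_p$ for the cube are optimal. It would be interesting to find an explicit vector with mesh ratio $2+o(1)$ on the torus, and to decide whether a basis of a number field of degree $d+1$ can provide one.
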